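# Straggler Mitigation by a Reconfigurable Intelligent Surface under Rayleigh Fading: A Sharp Guarantee of π/4 Nats per Element

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air federated learning (FL), the weakest active device sets the aggregation error. A reconfigurable intelligent surface (RIS) can strengthen such stragglers, but choosing its phases is a non-convex problem. We study the global optimum of this problem for independent Rayleigh device–RIS links as the number $L$ of elements grows. Define the *outage load* of a target gain as minus the logarithm of the probability that an untuned surface meets it at every active device. We prove that, with high probability, continuous phases can meet any target whose load is at most $(1-\epsilon)\pi/4$ nats per effective element, provided that the effective number of elements is proportional to $L$. The number of devices, direct channels, path losses, and dataset sizes are arbitrary, and $\pi/4$ cannot be increased. The proof rests on a Gaussian comparison theorem for arbitrary target sets. When stragglers are few, we obtain a water-filling formula and closed-form phases. For $M\gg L$ statistically identical devices with Rayleigh direct links and a line-of-sight RIS–server link, we determine, under mild growth conditions, the order of the optimal straggler gain and its exact constant on both sides of a transition. This also gives the order of the optimal communication-learning metric of Liu, Yuan, and Zhang.

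## I. Introduction

Federated learning (FL) trains a model on data that remain at edge devices. Its uplink cost can be reduced by letting the devices transmit together, so that the channel adds their gradients [2], [3]. The signals must then reach the parameter server (PS) with prescribed weights. One poorly connected device, called a straggler, forces all the others to reduce their power. Excluding it removes this bottleneck but also removes its data.

A reconfigurable intelligent surface (RIS) offers another remedy, since it changes the channels themselves [4]. Liu, Yuan, and Zhang [1] expressed both losses in one metric and minimized it over device selection, receiver beamforming, and RIS phases. Their simulations show that a RIS can nearly remove the straggler effect. Their algorithm has no global guarantee, and later work such as [5], [6] also concentrates on design methods. A basic question therefore remains: *how much straggling can a surface with $L$ elements remove?*

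Existing scaling laws address other objectives. Ref. [7] gives the $L^2$ power gain for one device. Ref. [8] studies max-min SINR with a separate precoder for each user, and [9] studies the strongest of many users. Over-the-air aggregation requires one configuration to keep every device out of a deep fade.

This requirement is a random perceptron problem with non-convex constraints. Related results treat intersections of half-spaces [10], [11], a fixed activation function at small constraint density [12], and the empirical laws of projections of Gaussian data [13]. To our knowledge, no earlier result gives an optimal constant that is uniform over heterogeneous constraints and over their number. On the isoperimetric side, Refs. [14], [15] show that half-spaces are the hardest sets to hit with Gaussian vectors whose correlations are nonnegative. RIS configurations have negative and complex correlations, for which that exact inequality fails.

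In this paper, we show that the inequality survives asymptotically, and we use it to answer the question above for independent Rayleigh device–RIS links. The contributions are as follows.

- We prove that a Gaussian image of a finite set of unit vectors with Gaussian width $w$ comes close to every set whose measure is sufficiently above $e^{-w^2}$ (Theorem 1). The error does not depend on the dimension of the target set.
- We deduce that each effective RIS element absorbs at least $\pi/4$ nats of outage load, asymptotically, when the effective size is proportional to $L$ (Theorem 2). The constant is optimal. For $b$-bit phases and $O(L)$ devices, we also find the optimal constant.
- When few devices are stragglers, we derive a water-filling formula and closed-form phases (Theorem 3). For $M\log L=o(L)$ devices and a fixed number of antennas, this eliminates the phases from the problem in [1], under the same condition on effective size (Corollary 1).
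- For $M\gg L$ statistically identical Rayleigh devices and a line-of-sight RIS–PS link, we determine the scaling law under mild growth conditions (Theorem 4). It shows when phase optimization matters and when device selection suffices (Corollary 2).

Section II gives the model, and Section III presents the general guarantee. Section IV treats co-design by water-filling. Section V gives the scaling law, and Section VI concludes. The longer proofs are in the appendices.

*Notation*: Logarithms are natural, $x_+=\max\{x,0\}$, and $\|\cdot\|$ is the Euclidean norm. We write $\Phi$ for the standard normal distribution function and $\gamma$ for the law $\mathcal{CN}(\mathbf 0,\mathbf I)$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. "With high probability" (w.h.p.) refers to $L\to\infty$, uniformly under the stated hypotheses. We use Gaussian isoperimetry and concentration freely. In particular, a 1-Lipschitz function exceeds its mean under $\gamma$ by $u$ with probability at most $e^{-u^2}$.

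## II. System Model

### A. FL System

We adopt the model of [1]. Device $m\in\{1,\dots,M\}$ holds $K_m$ samples. A nonempty set $\mathcal M$ of devices is active, and we put $K=\sum_mK_m$ and $K_{\mathcal M}=\sum_{m\in\mathcal M}K_m$. The loss $F$ is twice continuously differentiable, $\mu$-strongly convex, and $\omega$-smooth. Every sample gradient has squared norm at most $\alpha_1+\alpha_2\|\nabla F\|^2$.

### B. RIS-Assisted Communication System

The PS has $N$ antennas, and the RIS has $L$ elements. Device $m$ has the channel
$$\mathbf h_m(\boldsymbol\theta)=\mathbf h_{DP,m}+\mathbf H_{RP}\operatorname{diag}(\boldsymbol\theta)\mathbf h_{DR,m}.$$
Each $\theta_l$ lies in the set $\Theta_b$ of $2^b$-th roots of unity, and $\Theta_\infty$ is the unit circle. The channels are known and remain fixed during training.

### C. Over-the-Air Model Aggregation

For a unit receiver beamformer $\mathbf f$, define the *straggler gain*
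$$\Gamma_{\min}(\mathcal M,\mathbf f,\boldsymbol\theta)=\min_{m\in\mathcal M}\frac{|\mathbf f^H\mathbf h_m(\boldsymbol\theta)|^2}{K_m^2}.$$
With transmit power $P_0$ and noise power $\sigma_n^2$, the metric of [1] is
$$d=4\Big(1-\frac{K_{\mathcal M}}K\Big)^2+\frac{\sigma_n^2}{P_0K_{\mathcal M}^2\,\Gamma_{\min}}.\tag{1}$$
If $2\alpha_2d<1$, the recursion in [1, Appendix B] bounds the limiting expected optimality gap by $\alpha_1d/[\mu(1-2\alpha_2d)]$. We denote by $d^\star$ the minimum of (1) over $(\mathcal M,\mathbf f,\boldsymbol\theta)$.

*Remark 1:* Our converse results concern $\Gamma_{\min}$ and $d^\star$. They are not lower bounds for arbitrary training protocols.

## III. Straggler Performance Analysis

### A. Assumptions and Preliminaries

The following assumptions hold throughout.

**A1** $\mathbf h_{DR,m}=\sqrt{\beta_m}\,\mathbf g_m$, where $\beta_m>0$ and the $\mathbf g_m\sim\mathcal{CN}(\mathbf 0,\mathbf I_L)$ are independent.

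**A2** The direct channels and $\mathbf H_{RP}$ are arbitrary and independent of the $\mathbf g_m$. We condition on them until Section V.

Let $\mathbf G$ have rows $\mathbf g_m^T$. Put $a_m=\mathbf f^H\mathbf h_{DP,m}$ and $\mathbf q^T=\mathbf f^H\mathbf H_{RP}$. For $\mathbf q\ne\mathbf 0$,
$$\mathbf f^H\mathbf h_m(\boldsymbol\theta)=a_m+\sigma_m\mathbf g_m^T\mathbf x(\boldsymbol\theta),\qquad \sigma_m=\sqrt{\beta_m}\|\mathbf q\|,\qquad \mathbf x(\boldsymbol\theta)=\frac{\operatorname{diag}(\mathbf q)\boldsymbol\theta}{\|\mathbf q\|}.$$
The *effective number of elements* is $L_{\mathbf f}=\|\mathbf q\|_1^2/\|\mathbf q\|^2\le L$. It equals $L$ for a far-field line-of-sight RIS–PS link and is about $\pi L/4$ for a Rayleigh link.

A *target* is a triple $(\mathcal M,\mathbf f,\Gamma)$ chosen independently of $\mathbf G$. It is *attainable* if $\Gamma_{\min}\ge\Gamma$ for some $\boldsymbol\theta\in\Theta_b^L$. With $Z\sim\mathcal{CN}(0,1)$, its *outage load* is
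$$\Lambda=\sum_{m\in\mathcal M}\ell\Big(\frac{|a_m|}{\sigma_m},t_m\Big),\qquad t_m=\frac{K_m\sqrt\Gamma}{\sigma_m},\qquad \ell(a,t)=-\log\mathbb P(|a+Z|\ge t).$$
Each fixed configuration meets the target with probability exactly $e^{-\Lambda}$.

**Lemma 1.** Let $a,t\ge0$, $\ell=\ell(a,t)$, and $p=1-e^{-\ell}$. Then
$$(t-a)_+^2\le\ell\le\min\{t^2,\,-\log\Phi(\sqrt2(a-t))\},\qquad p\le\ell\le(1+t^2)p.\tag{2}$$
For every $\eta>0$ there are $C_\eta,\delta>0$, independent of $a$ and $t$, such that
$$\ell\le(1+\eta)(t-a)_+^2+C_\eta p,\tag{3}$$
$$-\log\mathbb P(|a+\sqrt{1-s}\,Z|\ge t+\delta)\le(1+\eta)\ell+\eta\qquad(0\le s\le\delta).\tag{4}$$

*Proof:* The event $|a+Z|\ge t$ implies $|Z|\ge t-a$ and is implied by $\operatorname{Re}Z\ge t-a$. A disc has the largest Gaussian measure when it is centered. Together with $\ell\le(1+\ell)p$, these facts give (2).

If $t-a\ge D_0(\eta)$ with $D_0$ large, then (3) and (4) follow from the same inclusions and $-\log\Phi(-y)\sim y^2/2$. If $t-a<D_0$, then $\ell$ is bounded, which gives (3). In that case the probability in (4) converges uniformly to $e^{-\ell}$ as $\delta\to0$, because the two Gaussian laws approach each other in total variation and the Rice density is bounded uniformly in $a$. ∎

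### B. Comparison with Half-Spaces

Let $T\subset\mathbb C^L$ be a finite set of unit vectors. Its Gaussian width is $w(T)=\mathbb E\max_{x\in T}\operatorname{Re}(\mathbf g_1^Tx)$. The first result adapts the inequality of [14], [15] to complex correlations.

**Lemma 2.** Let $(Y_x)_{x\in T}$ be a centered real Gaussian vector with unit variances and $\mathbb EY_xY_y\ge|y^Hx|$. For every Borel set $A\subset\mathbb C^M$,
$$\mathbb P(\mathbf Gx\notin A\text{ for all }x\in T)\le\mathbb P\Big(\max_xY_x\le\Phi^{-1}(1-\gamma(A))\Big).$$

*Proof:* See Appendix A.

The hypothesis excludes the linear process $\sqrt2\operatorname{Re}(\mathbf g_1^Tx)$, which is the one needed for a sharp constant. The next theorem removes this restriction asymptotically.

**Theorem 1.** For every $\epsilon\in(0,1)$ there is $n_0$ with the following property. Let $n\ge n_0$ and $\log|T|\le n$, with $M$ and $L$ arbitrary. If a Borel set $A\subset\mathbb C^M$ satisfies
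$$\sqrt{\log(1/\gamma(A))}\le w(T)-\epsilon\sqrt n,$$
then $\min_{x\in T}\operatorname{dist}(\mathbf Gx,A)\le\epsilon\sqrt n$ with probability at least $1-\epsilon$.

*Proof:* See Appendix A.

The half-spaces $\{\operatorname{Re}z_1\ge u\}$ show that $w(T)$ cannot be replaced by a larger multiple of itself.

### C. Load Absorbed per Element

Define
$$\kappa_b=\Big(\mathbb E\max_{\theta\in\Theta_b}\operatorname{Re}(\theta Z)\Big)^2=\frac\pi4\Big(\frac{2^b}\pi\sin\frac\pi{2^b}\Big)^2.$$
Thus $\kappa_1=1/\pi$, $\kappa_2=2/\pi$, and $\kappa_\infty=\pi/4$. The vectors $\mathbf x(\boldsymbol\theta)$ form a set of squared width $\kappa_bL_{\mathbf f}$.

**Theorem 2.** Assume A1–A2, and fix $\epsilon\in(0,1)$ and $b\in\{1,2,\dots,\infty\}$. Consider a target with $L_{\mathbf f}\ge\epsilon L$. If $b<\infty$, assume also that $|\mathcal M|\le L/\epsilon$. If
$$\Lambda\le(1-\epsilon)\,\kappa_bL_{\mathbf f},$$
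then the target is attainable w.h.p. The constant $\kappa_b$ is optimal: if $N$ is fixed and $M=o(L)$, a target with $L_{\mathbf f}\ge\epsilon L$ and $\Lambda\ge(1+\epsilon)\kappa_bL_{\mathbf f}$ is w.h.p. unattainable.

*Proof:* See Appendix B.

A continuous surface absorbs more load when all the outage discs are small.

**Proposition 1.** Assume A1–A2, $b=\infty$, and that the $|q_l|$ are equal and nonzero. For each $\epsilon\in(0,1)$ there is $t_0>0$ such that a target is attainable w.h.p. whenever $\max_mt_m\le t\le t_0$ and $\Lambda\le(1-\epsilon)L\log(1/t)$.

*Proof:* See Appendix B.

### D. Further Discussions

Theorem 2 says that tuning the surface is at least as effective as choosing among $\exp((\pi/4-o(1))L_{\mathbf f})$ independent realizations of the device–RIS fading. The criterion is additive, so each device can be charged its own load against a common budget. For one device without a direct link, it reduces to the power law of [7].

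For $b<\infty$, the union bound shows that a target is attainable with probability at most $2^{bL}e^{-\Lambda}$. Hence, under the hypotheses of Theorem 2, the load determines attainability up to a constant factor. For a one-bit line-of-sight surface, the threshold lies between $1/\pi$ and $\log2$ nats per element.

## IV. Communication-Learning Co-Design

### A. RIS Phase Shifts Given Device Selection and Beamforming

Define the set of stragglers and the total deficit by
$$V(\mathbf f,\Gamma)=\{m\le M:|a_m|<K_m\sqrt\Gamma\},\qquad W(\mathcal M,\mathbf f,\Gamma)=\sum_{m\in\mathcal M}\frac{(K_m\sqrt\Gamma-|a_m|)_+^2}{\beta_m}.$$

**Theorem 3.** Assume A1–A2, and let $b$ be arbitrary.

(i) For a target with $\mathbf q\neq\mathbf 0$, put $D_m=(t_m-|a_m|/\sigma_m+\sqrt{\log(ML)})_+$ for $m\in\mathcal M$. If $\|\mathbf D\|\le\sqrt{\kappa_bL_{\mathbf f}}-\sqrt{\log L}$, then with probability at least $1-2/L$ the target is attained by
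$$\theta_l\in\arg\max_{\theta\in\Theta_b}\operatorname{Re}\Big(\theta q_l\sum_{m\in\mathcal M}D_me^{-\jmath\arg a_m}g_{m,l}\Big),\tag{5}$$
with ties broken by a fixed rule.

(ii) For every $\epsilon>0$ there is $\epsilon_0\in(0,1)$ with the following property. If $N^2\log(M+1)\le\epsilon_0L$, then with probability at least $1-e^{-\epsilon_0L}$,
$$W(\mathcal M,\mathbf f,\Gamma)\le\kappa_b\|\mathbf q\|_1^2+\epsilon L\|\mathbf q\|^2$$
simultaneously for all $(\mathcal M,\mathbf f,\boldsymbol\theta,\Gamma)$ with $\Gamma_{\min}\ge\Gamma>0$ and $|V(\mathbf f,\Gamma)|\le\epsilon_0L$.

*Proof:* See Appendix C.

### B. Device Selection and Beamforming

Let the *water level* $\Gamma_{\rm wf}(\mathcal M,\mathbf f)$ be the largest $\Gamma$ satisfying
$$\sum_{m\in\mathcal M}\frac{(K_m\sqrt\Gamma-|\mathbf f^H\mathbf h_{DP,m}|)_+^2}{\beta_m}\le\kappa_b\|\mathbf H_{RP}^H\mathbf f\|_1^2.$$
Let $d_{\rm wf}$ be the infimum of (1) over $(\mathcal M,\mathbf f)$, with $\Gamma_{\rm wf}$ in place of $\Gamma_{\min}$.

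**Corollary 1.** Assume A1–A2. Fix $N$ and $\epsilon>0$, and suppose that $M\log L=o(L)$ and that $L_{\mathbf f}\ge\epsilon L$ whenever $\mathbf q\ne\mathbf 0$. Then $d^\star/d_{\rm wf}\to1$ in probability.

*Proof:* We have $W(\mathcal M,\mathbf f,\lambda\Gamma)\le\lambda W(\mathcal M,\mathbf f,\Gamma)$ for $0<\lambda\le1$. Theorem 3(ii) therefore gives $\Gamma_{\min}\le(1+o(1))\Gamma_{\rm wf}$ for all designs at once.

Conversely, take a near-minimizer for $d_{\rm wf}$ and set $\Gamma=(1-\eta)\Gamma_{\rm wf}$. The case $\mathbf q=\mathbf 0$ is trivial. Otherwise $\|\mathbf D\|\le\sqrt{(1-\eta)\kappa_bL_{\mathbf f}}+\sqrt{M\log(ML)}$, so Theorem 3(i) applies for large $L$. ∎

In this regime, the selection and the beamformer can be chosen without the device–RIS fading coefficients, at no asymptotic loss.

### C. Computational Complexity

Given $\mathbf q$ and the $a_m$, rule (5) takes $O(ML)$ operations and no iterations. It uses the device–RIS channels only of devices with $D_m>0$.

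## V. Scaling Law for Many Devices

We now take $b=\infty$, equal dataset sizes normalized to $K_m=1$, and $\beta_m=\beta$. The direct channels are i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf I_N)$. The RIS–PS link is $\mathbf H_{RP}=\mathbf p\mathbf r^T$, where $\mathbf p$ and $\mathbf r$ have unit-modulus entries. Let $\Gamma_k$ be the largest straggler gain over all designs that discard $k$ devices. Put
$$\rho=\beta NL,\qquad \chi=\frac{\rho}{1+\rho}\cdot\frac ML,\qquad n_\star=L\log\Big(1+\sqrt{3\pi\chi/2}\Big).$$
Here $\rho$ is the ratio of untuned reflected power to direct power when the beam points at the RIS.

**Theorem 4.** In this model, let $N$ be fixed, $L\to\infty$, $M/L\to\infty$, and $\log M=o(\min\{L,n_\star\})$.

(i) If $\chi\to0$ or $\chi\to\infty$, then $M\Gamma_0/[(1+\rho)n_\star]\to1$ in probability.

(ii) For any behavior of $\chi$, w.h.p.
$$\Gamma_k\asymp(1+\rho)\,\frac{k+n_\star}M\qquad\text{for all }0\le k\le cM.$$

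*Proof:* See Appendix D.

A fixed beamformer and configuration give a gain of order $(1+\rho)/M$. Optimization multiplies this by about $n_\star$, which has the same effect as discarding about $n_\star$ devices. The two sides of the transition are
$$\Gamma_0\sim L\sqrt{\frac{3\pi\beta N}{2M}}\quad(\chi\to0),\qquad\qquad\Gamma_0\sim\frac{(1+\rho)L}{2M}\log\chi\quad(\chi\to\infty).$$
In the first regime, the gain is linear in $L$. The proof also shows that pointing the beam at the RIS is asymptotically optimal there, although $\rho\to0$.

**Corollary 2.** Under the hypotheses of Theorem 4, put $\mathsf{snr}=(1+\rho)P_0/\sigma_n^2$ and $k_\star=(M/\mathsf{snr})^{1/3}$. If $k_\star\le cM$, then w.h.p.
$$d^\star\asymp\frac1{M\,\mathsf{snr}\,\max\{n_\star,k_\star\}}.$$
If $n_\star\ge k_\star$, keeping every device is order-optimal. If $n_\star\le k_\star$, device selection with untuned phases is order-optimal.

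*Proof:* For $k\le cM$, the best value of $M^2d$ is of order $k^2+k_\star^3/(k+n_\star)$. Up to constants, this is minimized by $k=0$ in the first case and by $k=\lfloor k_\star\rfloor$ in the second. For $k>cM$ we have $M^2d\ge4k_\star^2$. The lower bound on $\Gamma_k$ for $k\ge n_\star/2$ in Appendix D uses fixed phases. ∎

## VI. Conclusions

For independent Rayleigh device–RIS links and effective size proportional to $L$, a large continuous surface absorbs at least $\pi/4$ nats of outage load per effective element, and this constant is optimal. We also obtained a water-filling design for few stragglers and a scaling law for many statistically identical devices. Two questions remain open. Theorem 4 gives only the order of the gain when $\chi$ has a finite positive limit. Theorem 2 and Proposition 1 are existence results, and we have an efficient construction only under the condition of Theorem 3(i).

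## Appendix A: Proofs of Lemma 2 and Theorem 1

### 1) An interpolation identity

We follow the inverse normal transform of a heat flow, as in [15]–[17]. Assume $0<\gamma(A)<1$, since the other cases are trivial.

Let $\mathbf B_t$ be an $M\times L$ matrix whose real and imaginary entries are independent standard Brownian motions, with $\mathbf G=\mathbf B_1/\sqrt2$. Each $\mathbf B_tx$ is a standard Brownian motion in $\mathbb C^M=\mathbb R^{2M}$. For $t<1$ and a standard normal $\Xi\in\mathbb R^{2M}$, set
$$u(t,z)=\Phi^{-1}\big(\mathbb P(z+\sqrt{1-t}\,\Xi\in\sqrt2A)\big).$$
Among events $E$ of probability $\Phi(u)$, a half-space maximizes $\|\mathbb E[\Xi1_E]\|$, with value $\Phi'(u)$. Hence $\|\nabla u\|\le(1-t)^{-1/2}$.

Put $U_t^x=u(t,\mathbf B_tx)$ and $v_t^x=\nabla u(t,\mathbf B_tx)$. Since $\Phi(U^x_t)$ is a martingale,
$$dU^x=\operatorname{Re}\big((v^x)^Hd\mathbf B\,x\big)+\tfrac12U^x\|v^x\|^2dt.$$
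Let $Y$ be an independent centered Gaussian vector with covariances $C_{xy}$ and $C_{xx}=1$. Define
$$\psi_t^x=\exp\Big(-\frac12\int_0^t\|v^x_\tau\|^2d\tau\Big)\in(0,1],\qquad S_t^x=\psi_t^x(U_t^x+Y_x).$$
Then $dS^x=\psi^x\operatorname{Re}((v^x)^Hd\mathbf B\,x)-\frac12\psi^x\|v^x\|^2Y_x\,dt$.

Let $\Psi$ be smooth with bounded first and second derivatives. Gaussian integration by parts gives $\mathbb E_Y[Y_x\partial_x\Psi]=\sum_yC_{xy}\psi^y\,\mathbb E_Y[\partial_x\partial_y\Psi]$. With Itô's formula, this yields
$$\frac d{dt}\mathbb E\Psi(S_t)=-\frac12\sum_{x\ne y}\mathbb E\big[\partial_x\partial_y\Psi(S_t)\,\psi^x\psi^yQ_{xy}\big],\tag{6}$$
where
$$Q_{xy}=C_{xy}\frac{\|v^x\|^2+\|v^y\|^2}2-\operatorname{Re}\big((v^x)^Hv^y\,y^Hx\big)\ \ge\ (C_{xy}-|y^Hx|)\frac{\|v^x\|^2+\|v^y\|^2}2.\tag{7}$$
The diagonal terms are absent because $Q_{xx}=0$.

### 2) Proof of Lemma 2

Take $\Psi(S)=\prod_x\phi(S^x)$, where $\phi$ is a smooth nonincreasing cutoff with values in $[0,1]$. The mixed derivatives and the $Q_{xy}$ are nonnegative, so (6) is nonpositive. Letting $\phi\to1_{(-\infty,0]}$ gives
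$$\mathbb P(U_t^x+Y_x\le0\text{ for all }x)\le\mathbb P\big(\Phi^{-1}(\gamma(A))+\max_xY_x\le0\big).$$
By martingale convergence, $U_t^x\to-\infty$ almost surely on $\{\mathbf Gx\notin A\}$ as $t\uparrow1$. Fatou's lemma completes the proof. ∎

### 3) Positivity for complex overlaps

We use Talagrand's positivity principle in the following form, due to Panchenko [18, Theorem 1].

*For every $\eta>0$ there is $v_0<\infty$ such that the unit sphere of every real Euclidean space carries a random field $h$ with two properties. Given some auxiliary variables, $h$ is centered Gaussian with variance at most $v_0$. For every probability measure $\nu$ on the sphere, the probability measure $\nu_h\propto e^h\nu$ satisfies $\mathbb E\,\nu_h^{\otimes2}\{z\cdot z'\le-\eta\}\le\eta$.*

Using this principle to correct the sign of an interpolation is an idea from spin glass theory [19]. We need a complex version.

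**Lemma 3.** For every $\zeta>0$ there is $v_1(\zeta)<\infty$ such that every $T$ carries a random field $h$ with $\mathbb Eh(x)=0$, $\mathbb Ee^{h(x)}\le e^{v_1}$, and
$$\mathbb E\sum_{x,y}\nu_h(x)\nu_h(y)\big(|y^Hx|-\operatorname{Re}y^Hx\big)\le\zeta$$
for every probability measure $\nu$ on $T$.

*Proof:* Every $r\in\mathbb C\setminus[0,\infty)$ has a power with negative real part. By compactness, there are $J$ and $\eta\in(0,\zeta/(4J)]$ such that $|r|\le1$ and $|r|-\operatorname{Re}r\ge\zeta/2$ imply $\operatorname{Re}r^j\le-\eta$ for some $j\le J$.

The unit vectors $x^{\otimes j}$ and $y^{\otimes j}$ have real inner product $\operatorname{Re}[(y^Hx)^j]$. Put $h(x)=\sum_{j\le J}h_j(x^{\otimes j})$, with independent fields $h_j$ from the positivity principle. Condition on all fields except $h_j$ and absorb them into $\nu$. This shows that $\{\operatorname{Re}[(y^Hx)^j]\le-\eta\}$ has expected mass at most $\eta$. The expectation in the lemma is thus at most $\zeta/2+2J\eta\le\zeta$. ∎

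### 4) Proof of Theorem 1

Set $s=\epsilon^2/5$, $\lambda=4\sqrt n/\epsilon$, and $\zeta=\epsilon^2/(8\log(1/s))$. Take $Y_x=\sqrt2\operatorname{Re}(\mathbf g^Tx)$ with a fresh $\mathbf g\sim\gamma$, so that $C_{xy}=\operatorname{Re}y^Hx$. With an independent field $h$ from Lemma 3, let
$$\Psi(S)=\lambda^{-1}\log\sum_xe^{\lambda S^x+h(x)}.$$
For $x\ne y$ we have $\partial_x\partial_y\Psi=-\lambda\nu_h(x)\nu_h(y)$, where $\nu(x)\propto e^{\lambda S^x}$ is independent of $h$. By (6), (7), and Lemma 3,
$$\frac d{dt}\mathbb E\Psi(S_t)\ge-\frac{\lambda\zeta}{2(1-t)}.$$
The total decrease on $[0,1-s]$ is therefore at most $\epsilon\sqrt n/4$.

At the start, $\mathbb E\Psi(S_0)\ge\Phi^{-1}(\gamma(A))+\sqrt2w(T)\ge\sqrt2\epsilon\sqrt n$. At the end, Jensen's inequality gives $\mathbb E\Psi(S_{1-s})\le\mathbb E\max_xS^x_{1-s}+(n+v_1)/\lambda$. For $n\ge v_1$, it follows that
$$\mathbb E\max_xS^x_{1-s}\ge\epsilon\sqrt n/2.$$

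Put $U^*=\max_xU^x_{1-s}$ and $R=U^*+\max_xY_x$. Then $\max_xS^x_{1-s}\le R_+$. The Gaussian Poincaré inequality gives $\operatorname{Var}U^*\le\operatorname{Var}R\le1/s$. Thus $(\mathbb ER)_+\ge\epsilon\sqrt n/2-s^{-1/2}>0$ for large $n$. Since $\mathbb E\max_xY_x\le\sqrt{2n}$, we obtain $\mathbb EU^*\ge-\sqrt{2n}$. Hence $U^*\ge-2\sqrt n$ with probability $1-O(1/(sn))$.

On this event, choose the maximizing $x$. Given $\mathbf B_{1-s}$, the vector $\mathbf Gx$ is a translate of $\sqrt{s/2}\,\Xi$ and lies in $A$ with probability at least $\Phi(-2\sqrt n)$. By Gaussian isoperimetry, it lies within $3\sqrt{sn/2}<\epsilon\sqrt n$ of $A$ with probability at least $\Phi(\sqrt n)$. ∎

## Appendix B: Proofs of Theorem 2 and Proposition 1

Absorb the phases of $\mathbf q$ into $\mathbf G$, and normalize so that $q_l\ge0$, $\|\mathbf q\|=1$, and $\sigma_m=1$. Let
$$I=\{l:\sqrt\epsilon/4\le\sqrt L\,q_l\le4/\sqrt\epsilon\}.$$
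The smaller entries and the larger entries each contribute at most $\sqrt{\epsilon L}/4$ to $\|\mathbf q\|_1\ge\sqrt{\epsilon L}$. Hence $|I|\ge\epsilon L/8$.

### 1) Finite $b$

We first meet the target approximately, with a margin, and then repair it using a few reserved elements.

Choose $\eta=\eta(\epsilon)$ such that $(1+\eta)\Lambda+\eta L/\epsilon\le(1-\epsilon/2)\kappa_bL_{\mathbf f}$, and take $\delta$ from (4). Reserve $I_0\subset I$ with $|I_0|=\lceil\tau L\rceil$, where $\tau=\tau(\epsilon)$ is small. Its weight $s=\sum_{l\in I_0}q_l^2$ lies in $[\epsilon\tau/16,\,32\tau/\epsilon]$.

The vectors $(q_l\theta_l)_{l\notin I_0}/\sqrt{1-s}$ form a set of width at least $(1-8\tau/\epsilon)\sqrt{\kappa_bL_{\mathbf f}}$. By (4), the set
$$A=\{z:|a_m+\sqrt{1-s}\,z_m|\ge t_m+\delta\text{ for all }m\in\mathcal M\}$$
has $\log(1/\gamma(A))\le(1-\epsilon/2)\kappa_bL_{\mathbf f}$. For small $\tau$, Theorem 1 applies with $n=bL$ and an arbitrarily small tolerance. So w.h.p. we can choose the unreserved phases, without using the reserved columns, such that
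$$\sum_me_m^2=o(L),\qquad e_m=(t_m+\delta-|a_m+y_m|)_+,\qquad y_m=\sum_{l\notin I_0}g_{m,l}q_l\theta_l.$$

The reserved elements must now hit $A'=\{z:|a_m+y_m+\sqrt s\,z_m|\ge t_m\text{ for all }m\}$. By (2), a device with $e_m\le\delta/2$ contributes at most $e^{-\delta^2/(4s)}$ to $\log(1/\gamma(A'))$. Any other device contributes at most $C(1+e_m^2/s)\le C(4/\delta^2+1/s)e_m^2$. With $\zeta=\epsilon^2/512$ and $\tau$ small enough,
$$\log(1/\gamma(A'))\le(L/\epsilon)e^{-\delta^2/(4s)}+o(L)\le\zeta\tau L/10.$$

Greedy selection and Hoeffding's inequality give at least $\frac12e^{|I_0|/8}$ sign vectors on $I_0$ whose pairwise Hamming distances lie in $[|I_0|/4,3|I_0|/4]$. The corresponding unit vectors $(q_l\theta_l)_{l\in I_0}/\sqrt s$ have overlaps of modulus at most $1-\zeta$. Apply Lemma 2 with
$$Y_i=\sqrt{1-\zeta}\,X_0+\sqrt\zeta\,X_i,\tag{8}$$
where the $X_i$ are independent standard normals. W.h.p. $\max_iY_i\ge(1-o(1))\sqrt{\zeta\tau L/4}$, whereas $\Phi^{-1}(1-\gamma(A'))\le\sqrt{\zeta\tau L/5}$. Thus $A'$ is hit w.h.p.

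### 2) Adding devices one at a time

For continuous phases we follow the volume of the feasible set, in the spirit of [11]. Let $\operatorname{vol}$ be the uniform probability measure on $\Theta_\infty^L$. For any $\mathbf y\in\mathbb C^n$ and uniform $\boldsymbol\theta\in\Theta_\infty^n$,
$$\mathbb P(\|\boldsymbol\theta-\mathbf y\|\le\delta\sqrt n)\le(C\delta)^n.\tag{9}$$
This follows from $\mathbb Ee^{-|\theta_l-y_l|^2/\delta^2}\le C\delta$ and Markov's inequality.

Start with a set $\mathcal S_0$ of positive volume that is independent of the devices to be added. Obtain $\mathcal S_m$ from $\mathcal S_{m-1}$ by removing the configurations that put device $m$ in outage. Let $\xi_m$ be the fraction removed.

**Lemma 4.** Let $J\ge2$. Suppose that deterministic numbers $u_{m,j}$ satisfy $\mathbb E[\xi_m^j\mid\text{past}]\le u_{m,j}$ for $j\le J$ whenever $\operatorname{vol}\mathcal S_{m-1}\ge e^{-R}\operatorname{vol}\mathcal S_0$. Put $Q=\sum_m\sum_{j\le J}u_{m,j}/j$. If $Q+1<R$, the final set is empty with probability at most
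$$4\sum_mu_{m,J}+\frac{(1+\log J)Q}{(R-Q-1)^2}.$$

*Proof:* Set all later $\xi_m$ to zero once the volume falls below the threshold. The variables $\Delta_m=\sum_{j\le J}\xi_m^j/j$ lie in $[0,1+\log J]$. Their sum is at most $Q$ plus a martingale of variance at most $(1+\log J)Q$. Outside an event of the stated probability, we therefore have $\sum\Delta_m<R-1$ and $\sum\xi_m^J<1/4$.

The second inequality forces $\xi_m<1-1/J$, so $-\log(1-\xi_m)\le\Delta_m+\xi_m^J$. The total loss of log-volume is then below $R$, and the threshold is never crossed. ∎

Note that $\mathbb E[\xi_m^j\mid\text{past}]$ is the probability that $j$ independent uniform samples from $\mathcal S_{m-1}$ all put device $m$ in outage. Let $p_m$ be the outage probability of one fixed configuration, so that $\sum p_m\le\Lambda$.

### 3) Continuous phases

Choose a finite $b'$ with $(1-\epsilon)\pi/4\le(1-\epsilon/2)\kappa_{b'}$, and let $C_1$ be the absolute constant obtained below. There is $\zeta=\zeta(\epsilon)>0$ such that, for all $\boldsymbol\theta'$ and large $L$,
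$$\operatorname{vol}\{\boldsymbol\theta:|\mathbf x(\boldsymbol\theta')^H\mathbf x(\boldsymbol\theta)|>1-\zeta\}\le e^{-(b'+C_1+3)L}.\tag{10}$$
Indeed, such an $\mathbf x(\boldsymbol\theta)$ is within $3\sqrt\zeta$ of one of $\lceil7/\sqrt\zeta\rceil$ rotations of $\mathbf x(\boldsymbol\theta')$, and (9) applies to the coordinates in $I$.

Put $p_0=\Phi(-\zeta^{-1/2})$. At most $L/p_0$ devices have $p_m>p_0$. Let $\mathcal S_0$ be the set of configurations that serve all of them. Apply Part 1 with $\min\{\epsilon/2,p_0\}$ in place of $\epsilon$. By rotation invariance, each fixed coset of $\Theta_{b'}^L$ meets $\mathcal S_0$ w.h.p. By Fubini's theorem and Markov's inequality, w.h.p. at least half of the cosets do so. Hence $\operatorname{vol}\mathcal S_0\ge2^{-b'L-1}\ge e^{-b'L}$.

We add the remaining devices using Lemma 4, with $R=(C_1+2)L$ and $J=\lfloor e^{\sqrt L}\rfloor$. By (10), $j\le J$ samples have all overlaps at most $1-\zeta$ in modulus, except with probability $J^2e^{-L}$. For such samples, write $p_m=\Phi(-z)$, where $z\sqrt\zeta\ge1$. Lemma 2 bounds the probability of joint outage by $\mathbb P(\max_{i\le j}Y_i\le-z)$, with $Y$ as in (8).

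Let bars denote averages over $1\le i\le j$. Then $\max_iY_i=\bar Y+\sqrt\zeta\,E_j$, where $E_j=\max_i(X_i-\bar X)\ge0$ is independent of $\bar Y$ and $\operatorname{Var}\bar Y\le1$. The variable $E_j$ is a 1-Lipschitz function of the $X_i$ with mean at least $c\sqrt{\log j}$. Since $\Phi(-z-y)\le\Phi(-z)e^{-zy}$ for $y\ge0$,
$$\mathbb P(\max_iY_i\le-z)\le p_m\mathbb Ee^{-E_j}\le2p_me^{-c\sqrt{\log j}}.$$
We may thus take $u_{m,j}=p_m(2e^{-c\sqrt{\log j}}+J^2e^{-L})$. The series $\sum_je^{-c\sqrt{\log j}}/j$ converges and $\sum p_m\le L$, so $Q\le C_1L$ with $C_1$ absolute. Both error terms in Lemma 4 tend to zero.

### 4) Optimality

Let $N$ be fixed and $M=o(L)$. By (3) and Theorem 3(ii), which is proved independently in Appendix C, w.h.p. attainability implies
$$\Lambda\le(1+\eta)(\kappa_bL_{\mathbf f}+\eta L)+C_\eta M$$
for any fixed $\eta>0$. This completes the proof of Theorem 2. ∎

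### 5) Proof of Proposition 1

Take $\mathcal S_0=\Theta_\infty^L$, $\eta=\epsilon/4$, $\delta=t^{1-\eta}$, $J=\lceil\sqrt L\rceil$, and $R=(1-2\eta)L\log(1/t)$. Consider a complex subspace of dimension at most $J$. By a $\delta$-net of its unit ball and (9), the configurations with $\mathbf x(\boldsymbol\theta)$ within $\delta$ of it have volume at most $(3/\delta)^{2J}(C\delta)^L$.

Reveal the samples and their channel values in order. If a new sample is at distance at least $\delta$ from the span of the earlier ones, its channel has conditional variance at least $\delta^2$. Its conditional outage probability is then at most $t^2/\delta^2$. Each sample after the first is therefore in outage with conditional probability at most
$$t^{2\eta}+(3/\delta)^{2J}(C\delta)^Le^R\le2t^{2\eta}\le\eta$$
for small $t_0$ and large $L$. Lemma 4 applies with $u_{m,j}=p_m(2t^{2\eta})^{j-1}$ and $Q\le\Lambda/(1-\eta)\le(1-3\eta)L\log(1/t)$. Both error terms vanish uniformly in $t\le t_0$. ∎

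## Appendix C: Proof of Theorem 3

(i) Keep only the rows in $\mathcal M$. Put $v_m=D_me^{\jmath\arg a_m}/\|\mathbf D\|$, and write
$$\mathbf G\mathbf x=\mathbf v(\mathbf v^H\mathbf G\mathbf x)+(\mathbf I-\mathbf v\mathbf v^H)\mathbf G\mathbf x.$$
Rule (5) maximizes $\operatorname{Re}\mathbf v^H\mathbf G\mathbf x$. This maximum is 1-Lipschitz in $\mathbf G$ and has mean $\sqrt{\kappa_bL_{\mathbf f}}$. It is thus at least $\|\mathbf D\|$, except with probability $1/L$.

The chosen $\mathbf x$ depends only on $\mathbf v^H\mathbf G$, so the second term is $\mathcal{CN}(\mathbf 0,\mathbf I-\mathbf v\mathbf v^H)$. Its entries have modulus at most $\sqrt{\log(ML)}$, except with probability $1/L$. Projecting on the phase of $a_m$ gives
$$|a_m/\sigma_m+\mathbf g_m^T\mathbf x|\ge|a_m|/\sigma_m+D_m-\sqrt{\log(ML)}\ge t_m.$$
If $\mathbf D=\mathbf 0$, the configuration is fixed, and the same argument works with $\mathbf v=\mathbf 0$.

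(ii) The set $V(\mathbf f,\Gamma)$ is determined by the position of $\mathbf f\mathbf f^H/\Gamma$ relative to $M$ hyperplanes in a real space of dimension $N^2$. There are thus at most $(M+1)^{N^2}$ such sets. For each one with $|V|\le\epsilon_0L$, define
$$\Omega(\mathbf v,\mathbf q)=\max_{\boldsymbol\theta\in\Theta_b^L}\operatorname{Re}\,\mathbf v^H\mathbf G_V\operatorname{diag}(\mathbf q)\boldsymbol\theta,\qquad\mathbf v\in\mathbb C^V,\quad\mathbf q\in\operatorname{range}\mathbf H_{RP}^T.$$
For unit arguments, this is 1-Lipschitz in $\mathbf G$ with mean $\sqrt{\kappa_b}\|\mathbf q\|_1$.

Take $\eta$-nets of both unit spheres, with $\eta\le1/5$. They contain at most $(3/\eta)^{6\epsilon_0L}$ pairs. If $\epsilon_0$ is small enough in terms of $\eta$, then with probability at least $1-e^{-\epsilon_0L}$, no pair for any $V$ exceeds its mean by $\eta\sqrt L$.

Since $\Omega$ is sublinear in each argument, its maximum over unit pairs is then at most $(1+\eta)\sqrt L/(1-2\eta)\le2\sqrt L$. Approximating by the nets once more gives, for all $\mathbf q$ and $\boldsymbol\theta$,
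$$\|\mathbf G_V\operatorname{diag}(\mathbf q)\boldsymbol\theta\|\le\sqrt{\kappa_b}\|\mathbf q\|_1+6\eta\sqrt L\|\mathbf q\|.$$
If $\Gamma_{\min}\ge\Gamma$, the triangle inequality shows that the left side is at least $\sqrt W$. Square this bound and choose $12\eta+36\eta^2\le\epsilon$. ∎

## Appendix D: Proof of Theorem 4

Write a level as $\Gamma=(1+\rho)n/M$, so that $\Gamma/\rho=n/(\chi L)$. We have $n_\star=o(M)$ and $n_\star^2\le\frac{3\pi}2\chi L^2$. If $\chi\le1$, then $\rho=o(1)$ and $n_\star\ge L\sqrt\chi$.

### 1) Lower bounds

Take $\mathbf f=\mathbf p/\sqrt N$. Then $L_{\mathbf f}=L$, $\sigma_m^2=\rho$, and the $a_m$ are i.i.d. $\mathcal{CN}(0,1)$. Every $t_m$ equals $t$, where $t^2=n/(\chi L)$. For $n\le n_\star$ we have $t^2=O(L/n_\star)=o(L)$.

Now $\mathbb Ep_m=1-e^{-n/M}$, and $\mathbb E(\sqrt\Gamma-|a_m|)_+^2\le\int_0^{\sqrt\Gamma}(\sqrt\Gamma-r)^2\,2r\,dr=\Gamma^2/6$. Lemma 1 therefore gives
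$$\mathbb E\Lambda\le n+\frac{n^2}{\chi L},\qquad\mathbb E\Lambda\le(1+\eta)\frac{(1+\rho)n^2}{6\chi L}+C_\eta n.\tag{11}$$
Also $\operatorname{Var}\Lambda\le t^2\mathbb E\Lambda$, so w.h.p. $\Lambda\le\mathbb E\Lambda+o(L+\mathbb E\Lambda)$. There are three cases.

- If $\chi\to0$, take $n=(1-\epsilon)n_\star$. The second bound in (11) gives $\Lambda\le(1-\epsilon)\pi L/4$, and Theorem 2 applies.
- If $\chi\to\infty$, take the same $n$. Then $t\to0$ and $L\log(1/t)\sim n_\star$, so the first bound and Proposition 1 apply. With $n=n_\star/4$, this argument works for all $\chi$ above an absolute constant $\chi_1$.
- If $\chi\le\chi_1$, take $n=cn_\star$. The first bound gives $\mathbb E\Lambda\le L/2$ for small $c$, and Theorem 2 applies.

For $k<n_\star/2$, use $\Gamma_k\ge\Gamma_0$. For $k\ge n_\star/2$, fix $\boldsymbol\theta$. The gains are then independent exponentials with mean $1+\rho$. More than $k$ of them lie below $(1+\rho)k/(2M)$ with probability at most $e^{-k/6}$. Summing over $k$ completes the lower bounds.

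### 2) Upper bounds for few stragglers

Suppose $\chi\le1$. For each fixed $\eta>0$, w.h.p.
$$\#\{m:|a_m|^2<y/M\}=(1+o(1))y\tag{12}$$
uniformly over unit $\mathbf f$ and $y\in[\eta n_\star,L]$. To see this, apply Chernoff's bound for integer $y$ and for $\mathbf f$ in an $M^{-2}$-net. There are $M^{O(N)}=e^{o(n_\star)}$ such pairs. W.h.p. every $\|\mathbf h_{DP,m}\|$ is at most $M$, so passing to the net changes $a_m$ by at most $1/M$.

Let $\chi\to0$ and $n=(1+\epsilon)n_\star$. By (12), $|V|=o(L)$ for all $\mathbf f$. With every device active,
$$\beta W=\int_0^{\sqrt\Gamma}2(\sqrt\Gamma-r)\,\#\{m:|a_m|<r\}\,dr\ge(1-o(1))\frac{M\Gamma^2}6=(1-o(1))(1+\epsilon)^2\frac\pi4\rho L.$$
Since $\beta\|\mathbf q\|_1^2=\beta L\|\mathbf q\|^2\le\rho L$, Theorem 3(ii) excludes this level.

Next take $\epsilon_0$ from Theorem 3(ii) with $\epsilon=1$, and suppose that $n=20(k+n_\star)\le\epsilon_0L/3$. This forces $\chi\le1$. By (12), $|V|\le\epsilon_0L$, and at least $n/5$ devices have $|a_m|^2<\Gamma/4$. After any $k$ devices are discarded,
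$$\beta W\ge\Big(\frac n5-\frac n{20}\Big)\frac\Gamma4=\frac{3\rho n^2}{80\chi L}\ge15\rho L.$$
Theorem 3(ii) allows at most $2\rho L$. Hence $\Gamma_k<\Gamma$ for all such $k$.

### 3) Upper bounds for many stragglers

Fix a small $\eta$, and put $\eta'=4\eta+\eta\log(1/\eta)$. We claim that, for $2L\le n\le\eta M$ and $k\le\eta n/2$,
$$\mathbb P(\Gamma_k\ge\Gamma)\le2\exp\big(n_\star+C_\eta L-(1-\eta')n\big).\tag{13}$$

The scalar channels are the entries of $\widetilde{\mathbf G}\mathbf y$. Here $\widetilde{\mathbf G}$ is an $M\times(N+L)$ standard complex Gaussian matrix, and
$$\mathbf y=\big(\bar{\mathbf f},\ \sqrt\beta\,(\mathbf f^H\mathbf p)\operatorname{diag}(\mathbf r)\boldsymbol\theta\big),\qquad1\le\|\mathbf y\|^2\le1+\rho.$$
Discretize $\mathbf f$ and each phase to obtain a net of these vectors with mesh $\delta=\eta^{3/2}\sqrt\Gamma/(2C_0)$, where $C_0$ is specified below. The net has at most $(C_\eta M)^N[C_\eta(1+\sqrt\chi)]^L$ points. After enlarging $C_\eta$, this is at most $\exp(n_\star+C_\eta L)$.

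Fix a net point $\mathbf y_0$. The number $X$ of entries of $\widetilde{\mathbf G}\mathbf y_0$ with modulus below $(1-\eta)\sqrt\Gamma$ is binomial with mean at least $(1-3\eta)n$. Therefore
$$\mathbb P(X\le\eta n)\le\eta^{-\eta n}\,\mathbb E\eta^X\le e^{-(1-\eta')n}.$$

If $X>\eta n$, select the first $\lceil\eta n\rceil$ such rows. Given this selection, their components orthogonal to $\mathbf y_0$ remain independent standard Gaussians. Their components along $\mathbf y_0$ are stochastically smaller in modulus than standard Gaussians. The selected submatrix thus has norm at most $C_0\sqrt n$, with $C_0$ absolute, except with probability $e^{-n}$.

Moving from $\mathbf y_0$ by at most $\delta$ then changes the selected channels by a vector of norm at most $\eta^{3/2}\sqrt{n\Gamma}/2$. Raising all but $k$ of them to modulus $\sqrt\Gamma$ requires norm at least $\eta^{3/2}\sqrt{n\Gamma/2}$, which is larger. A union bound over the net proves (13).

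If $\chi\to\infty$, then $L=o(n_\star)$. Taking $k=0$ and $n=(1+\epsilon)n_\star$ in (13), with $\eta$ small, completes part (i).

For part (ii), it remains to treat $k+n_\star>\epsilon_0L/60$. Fix $\eta$ with $\eta'\le1/2$, and take $n=C(k+n_\star)$ with $C$ large. For $k\le cM$, the conditions of (13) hold and its right side is at most $2e^{-n/4}$. The sum over $k$ tends to zero. ∎
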